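\documentclass[11pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Hyp}{{\sf H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Exchange Rate Between Detection Power and Estimation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint detection/estimation schemes give up detection power in order to estimate better. We determine how much this is guaranteed to buy, for finite parameter sets and schemes that report maximum likelihood values. For any set of known signals in Gaussian noise and any $K\ge1$, a second test divides the probability of every wrong report by $K$ and multiplies the probability of not reporting the true value by at most $K$. In particular, withholding a fraction $b\ge\epsilon$ of the estimates reduces an error probability $\epsilon$ to at most $\epsilon^2/b$. The exponent and the constant are best possible. For memoryless models with finite alphabets and positive probabilities, wrong reports fall as a power of $K$, uniformly in the sample size and the parameter set, and we give a single-letter formula for the supremum of the valid exponents. The Gaussian law holds unchanged for a range-gated MIMO radar with a Swerling~I target, orthogonal waveforms and no path-loss. Up to an explicit volume factor, it also holds for the outliers of a continuous parameter in Gaussian noise.
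\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{radar} that detects a target is also expected to locate it. The same is asked of a procedure that finds a change in a data record or a defect in an image. In each case, one may decline to report when the data leave the parameter in doubt. The designer then needs to know how many reports must be given up for a prescribed gain in accuracy.

Joint detection and estimation goes back to \cite{Middleton}; see \cite{Survey,Minimax} for recent work. Moustakides, Jajamovich, Tajer and Wang \cite{MJTW} found the tests that minimize the conditional estimation cost under constraints on false alarms and misses. Their radar simulations show large gains in accuracy when some detections are sacrificed. Their theorems identify the optimum tests, but do not say how large the gain is.

For the 0--1 cost, the optimum way to withhold a decision is due to Chow \cite{Chow} and Forney \cite{Forney}. Its performance has been studied in two main ways. The first computes error exponents for ensembles of random codes \cite{Forney,Merhav,SBM,HWM}. The second bounds the errors of a code through its distance spectrum \cite{Barg,HSS}. Closer to our question is recent work on postselection in quantum error correction \cite{Smith,Chen}. Chen et al.\ \cite{Chen} argue that postselection at least squares the failure probability. Their argument assumes a large deviation principle with a convex rate function, which they leave unproved for general code families.

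Here we compare the errors of a scheme before and after withholding, without computing either. We prove that in Gaussian noise a factor $K$ lost in correct reports always buys a factor $K$ in wrong ones. This holds for every finite signal set, in every dimension and at every SNR. A single test achieves it for all entries of the confusion matrix, and therefore for all priors and all costs that vanish at the true value. For finite-alphabet memoryless models with positive probabilities, we determine the exponent that replaces the Gaussian one. It can be smaller than any pair of hypotheses suggests. To our knowledge, no guarantee of this kind was previously available for arbitrary signal sets or codes.

Two restrictions should be kept in mind. The initial scheme must report maximum likelihood (ML) values. Also, except in Section\,II-D, a report counts as correct only if it equals the true parameter. We do not treat the estimation of an equivalence class of parameters, which is the setting of \cite{Chen}.

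Section\,II develops the theory and illustrates it with changepoints and codes. Section\,III treats MIMO radar, and Section\,IV lists what remains open. The longer proofs are in the Appendix.

\section{Trading Detection Power for Estimation Quality}
The observation $X$ obeys one of the hypotheses

\indent$\Hyp_0:~X\sim f_0(X)$\\
\indent$\Hyp_1:~X\sim f_\theta(X),~\theta\in\Theta,~\theta\sim\pi$,

\noindent where the pdfs are known, distinct and have a common support. Except in Section\,II-D, $\Theta$ is finite with at least two elements. We write $\Pro_0,\Pro_\theta$ for the corresponding laws and $\Pro_1$ for the joint law of $(\theta,X)$ under $\Hyp_1$.

We first recall the two problems solved in \cite{MJTW}. Given a cost $C(\hat\theta,\theta)\ge0$, both minimize
\begin{equation}
\cJ=\Exp_1[C(\hat\theta,\theta)\,|\,\text{an estimate is reported}]
\end{equation}
subject to $\Pro_1(\text{report})\ge1-\beta$. The \textit{single-step} problem adds the constraint $\Pro_0(\text{report})\le\alpha$. In the \textit{two-step} problem, a report is allowed only after the Neyman-Pearson test of level $\alpha$ has decided $\Hyp_1$. If $\beta(\alpha)$ is the miss probability of that test, then $\beta-\beta(\alpha)$ is the sacrifice made for the sake of estimation.

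\subsection{The Exchange Property}
A \textit{scheme} is a collection of functions $\delta_\theta(X)\ge0$, $\theta\in\Theta$, with sum at most 1. The value $\delta_\theta(X)$ is the probability of reporting $\Hyp_1$ with estimate $\theta$. We also fix a \textit{list} of competing hypotheses, which is either $\Theta$ or $\Theta\cup\{0\}$. We speak of an \textit{ML scheme} if
\begin{equation}
\delta_\theta(X)>0\quad\Longrightarrow\quad f_\theta(X)\ge f_j(X)~\text{ for all $j$ on the list}.
\label{eq:ML}
\end{equation}
With the list $\Theta$, this covers any detector followed by the ML estimator. With the list $\Theta\cup\{0\}$, it covers the Generalized Likelihood Ratio Test (GLRT) with threshold at least 1.

Define the \textit{failure} and \textit{confusion} probabilities
\begin{equation}
p_\theta=1-\Exp_\theta[\delta_\theta],\qquad e_{j\theta}=\Exp_j[\delta_\theta]\quad(j\ne\theta\text{ on the list}).
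\end{equation}
When $0$ is on the list, $\sum_\theta e_{0\theta}$ is the false alarm probability. A \textit{second step} replaces $\delta_\theta$ by $\delta_\theta q_\theta$, where $0\le q_\theta(X)\le1$. We mark the resulting probabilities with a prime.

\textit{Definition:} A model has the \textit{exchange property with rate $\kappa>0$ and constant $B\ge1$} if, for every ML scheme and every $K\ge1$, there is a second step with
\begin{equation}
p'_\theta\le K\,p_\theta,\qquad e'_{j\theta}\le B\,K^{-\kappa}\,e_{j\theta}\qquad\text{for all }\theta,j.
\label{eq:exch}
\end{equation}

\textit{Remark 1:} Some condition such as \eqref{eq:ML} is needed. A scheme that always reports the same $\theta$ has $p_\theta=0$ and $e_{j\theta}=1$, and no second step can lower $e_{j\theta}$ while keeping $p_\theta=0$.

The definition involves neither a prior nor a cost. It therefore bounds the optimum tests for all of them.

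\begin{lemma}\label{lem:opt}
Suppose that \eqref{eq:exch} holds for the list $\Theta$, and that $C(\theta,\theta)=0$. Let $\epsilon$ and $\cJ_{\rm ML}$ be the error probability and the average cost of the ML estimator under $\Hyp_1$. If $\beta(\alpha)+\epsilon\le\beta<1$, then the optimum values of the single-step and two-step problems both satisfy
\begin{equation}
\cJ\le\frac{B\,\cJ_{\rm ML}}{1-\beta}\left(\frac{\epsilon}{\beta-\beta(\alpha)}\right)^{\kappa}.
\label{eq:opt}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Apply \eqref{eq:exch} with $K=(\beta-\beta(\alpha))/\epsilon$ to the scheme that always reports the ML estimate. Under $\Hyp_1$, the second step withholds with probability at most $\sum_\theta\pi_\theta p'_\theta\le\beta-\beta(\alpha)$. The expected cost of the remaining reports is $\sum_{j\ne\theta}\pi_jC(\theta,j)e'_{j\theta}\le BK^{-\kappa}\cJ_{\rm ML}$. Now keep a report only if the Neyman-Pearson test decides $\Hyp_1$. This adds at most $\beta(\alpha)$ to the withholding probability and adds no cost. The resulting scheme is feasible for both problems.
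\end{IEEEproof}

Next we reduce \eqref{eq:exch} to an inequality for a single set. Fix $\theta$, write $\Pro,\Exp$ for $\Pro_\theta,\Exp_\theta$, and let $j$ run over the other hypotheses on the list. For weights $\mu_j\ge0$, put
\begin{equation}
L_j=\frac{f_j(X)}{f_\theta(X)},\qquad Z=\sum_j\mu_jL_j .
\end{equation}
Call a measurable set $A$ \textit{safe} if $Z\le1$ and all $L_j\le1$ on $A$.

\begin{lemma}\label{lem:red}
(a) If, for all $\theta$, all weights and all safe sets,
\begin{equation}
\Exp[Z\one_A]\le\Pro(A^c),
\label{eq:keyA}
\end{equation}
then the exchange property holds with $\kappa=B=1$.

(b) If instead, for some $s\in(0,1)$ and $B_0>0$, we always have
\begin{equation}
\Exp[Z^s\one_A]\le B_0\,\Pro(A^c),
\label{eq:keyB}
\end{equation}
then it holds with $\kappa=(1-s)/s$ and $B=(1+B_0)^{1/s}$.
\end{lemma}
\begin{IEEEproof}
Each $q_\theta$ can be chosen separately, so we drop the index $\theta$. For $\lambda>0$, let
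\begin{equation}
\Phi(\lambda)=\min_q\Big(p'+\lambda\sum_j\mu_je'_j\Big)=\Exp[1-\delta+\delta\min(1,\lambda Z)].
\end{equation}
Then $\Phi(\lambda)=p(\lambda)+v(\lambda)$, where
\[
p(\lambda)=1-\Exp[\delta\one_{\{\lambda Z<1\}}],\qquad v(\lambda)=\Exp[\delta\lambda Z\one_{\{\lambda Z<1\}}].
\]
The function $\Phi$ is concave, with right derivative $v(\lambda)/\lambda$. For $0<u<1$, the set $\{\delta>u,\ \lambda Z<1\}$ is safe for the weights $\lambda\mu_j$, by \eqref{eq:ML}.

In case (a), apply \eqref{eq:keyA} to these sets and integrate over $u$. This gives $v(\lambda)\le p(\lambda)$, and hence
\begin{equation}
v(\lambda)\le\tfrac12\Phi(\lambda),\qquad \Phi(\lambda)\le\sqrt\lambda\,\Phi(1)\quad(\lambda\ge1).
\label{eq:sqrt}
\end{equation}
In case (b), the same integration at $\lambda=1$ gives $\Exp[\delta Z^s\one_{\{Z<1\}}]\le B_0p(1)$. Since $\min(1,z)\le z^s$, we obtain for $\lambda\ge1$
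\[
\Phi(\lambda)\le p(1)+\lambda^s\Exp[\delta Z^s\one_{\{Z<1\}}]\le(1+B_0)\lambda^s\Phi(1).
\]
In both cases $\Phi(\lambda)\le B_1\lambda^s(p+\sum_j\mu_je_j)$, where $(B_1,s)$ is $(1,\frac12)$ or $(1+B_0,s)$.

If $K<B_1$, take $q=1$. Otherwise define $\lambda\ge1$ by $K=B_1\lambda^s$. For all weights,
\begin{equation}
\min_q\Big[(p'-Kp)+\sum_j\lambda\mu_j\big(e'_j-Ke_j/\lambda\big)\Big]\le0 .
\label{eq:sep}
\end{equation}
The attainable vectors $(p',(e'_j)_j)$ form a convex set, which is compact by weak$^*$ compactness of the tests $q$. Suppose that none of them lies coordinatewise below $(Kp,(Ke_j/\lambda)_j)$. Then a linear functional with nonnegative coefficients strictly separates the set from that point. By compactness, we may take the coefficient of $p'$ to be positive, and this contradicts \eqref{eq:sep}. Finally, $K/\lambda=B_1^{1/s}K^{-(1-s)/s}$.
\end{IEEEproof}

\subsection{Signals in Gaussian Noise}
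For one competitor, \eqref{eq:keyA} is essentially a statement about a real random variable. The difficulty is that all competitors must share the single quantity $\Pro(A^c)$. We divide it among them by sending each point outside $A$ to a nearest point of $A$. Nazarov \cite{Nazarov} used the nearest-point map in a related way to bound Gaussian perimeters.

\begin{lemma}\label{lem:near}
Let $X$ take values in $\mathbb{R}^n$, equipped with a norm. Assume the following for every $j$.
\begin{enumerate}
\item[(i)] The function $\ell_j=\log L_j$ is Lipschitz with a constant $c_j>0$.
\item[(ii)] Under $\Pro$, $X$ has the law of $\gamma(V)$. Here $V$ is a real random variable, and $\gamma$ is an independent random curve, defined on an interval carrying $V$, with $\ell_j(\gamma(v))=v$ and $\|\gamma(v)-\gamma(v')\|=|v-v'|/c_j$.
\item[(iii)] For all $v\le0$, we have $\Exp[e^V\one_{\{V\le v\}}]\le e^v\,\Pro(V>v)$.
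\end{enumerate}
Then \eqref{eq:keyA} holds. Condition (iii) is satisfied whenever $V$ has a pdf $e^{-u/2}g(u)$ with $g$ even and nonincreasing on $[0,\infty)$.
\end{lemma}
\begin{IEEEproof}
By inner regularity, we may assume that $A$ is compact and nonempty. Let $d(x)$ be the distance from $x$ to $A$, attained at $\bar x\in A$. By (i),
\begin{equation}
\sum_j\mu_jL_j(x)e^{-c_jd(x)}\le\sum_j\mu_jL_j(\bar x)\le1 .
\label{eq:share}
\end{equation}
Fix $j$, and condition on a curve $\gamma$ that meets $A$. Since $A$ is safe, $v_+=\sup\{v:\gamma(v)\in A\}\le0$. For $v>v_+$, the point $\gamma(v)$ lies outside $A$ and $c_jd(\gamma(v))\le v-v_+$. Therefore, by (iii),
\[
\Exp[L_je^{-c_jd}\one_{A^c}\,|\,\gamma]\ge e^{v_+}\Pro(V>v_+)\ge\Exp[e^V\one_{\{V\le v_+\}}]\ge\Exp[L_j\one_A\,|\,\gamma].
\]
If $\gamma$ misses $A$, the last term is zero and the outer inequality still holds. Average over $\gamma$, multiply by $\mu_j$, sum over $j$ and use \eqref{eq:share}. This proves \eqref{eq:keyA}.

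For the last assertion, the two sides of (iii) are $e^{v/2}\int_0^\infty e^{-r/2}g(v-r)\,dr$ and $e^{v/2}\int_0^\infty e^{-r/2}g(v+r)\,dr$. It remains to note that $|v-r|\ge|v+r|$ when $v\le0\le r$.
\end{IEEEproof}

\begin{theorem}\label{th:gauss}
Let $f_j$ be the Gaussian pdf with mean $S_j$ and a common nonsingular covariance, where the $S_j$ are arbitrary distinct vectors. For either list, every ML scheme and every $K\ge1$, there is a second step with
\begin{equation}
p'_\theta\le Kp_\theta,\qquad e'_{j\theta}\le e_{j\theta}/K\qquad\text{for all }\theta,j.
\label{eq:gauss}
\end{equation}
It can be taken of the form: keep the report $\theta$ if $\sum_{j\ne\theta}w_{j\theta}f_j(X)<f_\theta(X)$, for suitable $w_{j\theta}\ge0$.

Conversely, for each $\eta>0$ there is a sequence of signal sets with uniform prior and ML error probability tending to $1-e^{-\eta}$, with the following property. Any schemes with average failure probability at most $b\in(0,1)$ report a wrong value with a probability whose lower limit is at least
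\begin{equation}
\eta^2\int_{-\log(1-b)}^\infty u^{-2}e^{-u}\,du=(1-o(1))\,\frac{\eta^2}{b}\qquad(b\to0).
\label{eq:sharp}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Take $b=K\eta$ in \eqref{eq:sharp} and let $\eta\to0$. We see that for no $K$ can the factor $1/K$ in \eqref{eq:gauss} be lowered, even for average errors under a uniform prior.

For the 0--1 cost we have $\cJ_{\rm ML}=\epsilon$, and Lemma\,\ref{lem:opt} becomes the \textit{square law}
\begin{equation}
\cJ\le\frac{\epsilon^2}{(\beta-\beta(\alpha))(1-\beta)} .
\label{eq:square}
\end{equation}
For example, suppose that the ML estimator errs with probability $10^{-4}$. A sacrifice of 1\% then brings the probability of a wrong report down to at most $10^{-6}$, whatever the signals are.

\subsection{Memoryless Models}
Let $W=\{W_a\}$ be a finite collection of at least two distinct pmfs on a finite alphabet, with all $W_a(x)>0$. We call the indices $a$ \textit{regimes}. In a \textit{model over $W$}, the hypotheses are distinct words $j=(j_1,\ldots,j_n)$ of regimes, and $f_j(X)=\prod_tW_{j_t}(x_t)$. Both $n$ and the set of words are arbitrary.

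Define the \textit{exchange rate} $\kappa(W)$ as the supremum of the $\kappa$ for which all models over $W$, with either list, satisfy \eqref{eq:exch} with one constant $B=B(W,\kappa)$.

For a pmf $\nu$ on the regimes, let $W_\nu=\sum_b\nu_bW_b$ and
\begin{equation}
G_a(s,\nu)=\sum_b\nu_b\sum_xW_b(x)\left(\frac{W_a(x)}{W_\nu(x)}\right)^{1-s}\log\frac{W_b(x)}{W_a(x)} .
\label{eq:G}
\end{equation}

\begin{theorem}\label{th:dmc}
The maximum
\begin{equation}
s_*=\max\{s\in[0,1]:\ G_a(s,\nu)\le0\text{ for some $a$ and some $\nu$ with }\nu_a<1\}
\end{equation}
exists and lies in $[\frac12,1)$, and
\begin{equation}
\kappa(W)=\frac{1-s_*}{s_*} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The rate is thus always positive, and it never exceeds the Gaussian value 1.

\textit{Remark 2:} Let $s_{ab}$ be the minimizer of the Chernoff function $\sum_xW_a^{1-s}W_b^s$, so that $s_{ab}+s_{ba}=1$. If $\nu_b=1$, then $G_a(s,\nu)$ is the derivative of this function. Hence $s_*\ge\max_{a\ne b}s_{ab}$.

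With two regimes, equality holds. Indeed, put $L=W_b/W_a$. The number $1-\nu_b+\nu_bL$ lies between 1 and $L$, so $G_a(s,\nu)\ge\nu_b\sum_xW_aL^s\log L$, which is positive for $s>s_{ab}$. Therefore
\begin{equation}
\kappa(W)=\min\{s_{ab}/s_{ba},\ s_{ba}/s_{ab}\}.
\label{eq:two}
\end{equation}
In particular, $\kappa(W)=1$ for binary-input symmetric channels.

The rate is also 1 for the $q$-ary symmetric channel. Let $\rho>1$ be the ratio of its diagonal to its off-diagonal entries, and put $L_\nu=W_\nu/W_a$. For $b\ne a$, the inner sum in \eqref{eq:G} is a positive multiple of $\rho-(L_\nu(b)/L_\nu(a))^{1-s}$. This is positive for $s>\frac12$, because $L_\nu(b)/L_\nu(a)\le\rho^2$.

\textit{Remark 3:} In general, the pairwise values $s_{ab}$ do not determine the rate. Take three regimes proportional to
\[
(1,2,2,\eta),\qquad(2,1,\eta,2),\qquad(2,\eta,1,2).
\]
Any two are interchanged by a permutation of the alphabet, so every $s_{ab}$ equals $\frac12$. Let $a$ be the first regime and let $\nu$ be uniform on the other two. For $s<1$, we have $G_a(s,\nu)\to\frac{\log2}{5}(2^s-4^{1-s})$ as $\eta\to0$. The limit is negative for $s<\frac23$, so $\limsup_{\eta\to0}\kappa(W)\le\frac12$.

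\subsection{Continuous Parameters}
When $\theta$ is continuous, no estimate is exactly right, and we aim instead at removing outliers. Let $(\Theta,d)$ be a compact metric space, and let $X$ be Gaussian with identity covariance and a continuous mean $S_\theta$. Fix a tolerance $r>0$, and suppose that $\epsilon\in(0,1)$ satisfies
\begin{equation}
\Pro_\theta\big(f_u(X)\ge f_\theta(X)\text{ for some $u$ with }d(u,\theta)>r\big)\le\epsilon\qquad\text{for all }\theta.
\label{eq:out}
\end{equation}
Put $r_0=1/(1+\sqrt{2\log(1/\epsilon)})$. Choose any finite Borel measure $m$ on $\Theta$ for which the denominator below is positive, and define
\begin{equation}
D=\frac{\sup_\theta m\{u:d(u,\theta)\le r\}}{\inf_\theta m\{u:\|S_u-S_\theta\|\le r_0\}} .
\label{eq:D}
\end{equation}

\begin{theorem}\label{th:cont}
Under these assumptions, let $\hat\theta$ be the ML estimator. For every prior and every $b\in[12\epsilon,1)$, there is a test that withholds $\hat\theta$ with probability at most $b$ under each $\theta$, and for which
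\begin{equation}
\Pro_1\big(\hat\theta\text{ is reported and }d(\hat\theta,\theta)>2r\big)\le24\,D\,\epsilon^2/b .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

If $\Delta$ is the diameter of $\Theta$, the conditional MSE is therefore at most $4r^2+24D\Delta^2\epsilon^2/(b(1-b))$. The factor $D$ is local. For instance, let $\Theta$ be a box in $\mathbb{R}^k$, let $S_\theta$ be $\Lambda$-Lipschitz, and suppose that all sides are at least $2r_0/\Lambda$. Lebesgue measure then gives $D\le(2\Lambda r/r_0)^k$, however large the box is.

\subsection{Examples: Changepoints and Codes}
Consider retrospective change detection with the 0--1 cost. The optimum second step of \cite{MJTW} thresholds the largest posterior probability of a change time. Suppose that the data are Gaussian with a known covariance, and that the mean changes between known levels. This test then satisfies \eqref{eq:square}, for every record length and prior. The same is true for any finite family of segmentations, or of defect shapes in an image. If the samples are independent, have a finite alphabet and switch between two positive pmfs, then \eqref{eq:opt} holds for every $\kappa$ below \eqref{eq:two}.

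Consider next any sequence of block codes with ML error probability at most $e^{-nE}$. By \eqref{eq:exch}, for $0\le t<E$ the \textit{same} codes admit decoders with
\begin{equation}
\Pro(\text{erasure or error})\le e^{-n(E-t)},\qquad\Pro(\text{undetected error})\le Be^{-n(E+\kappa t)} .
\end{equation}
Here $\kappa=B=1$ on the Gaussian channel, and any $\kappa<\kappa(W)$ is allowed on the channels of Section\,II-C. Thus, on the Gaussian channel and the symmetric channels of Remark 2, every code sequence attains each undetected error exponent below $2E$ with vanishing erasure probability.

\section{Application to MIMO Radar}
A fluctuating target changes the covariance of the data and leaves the mean at zero. Theorem\,\ref{th:gauss} does not apply to it, but Lemma\,\ref{lem:near} does, with a different norm.

\subsection{System Description}
We use the model of \cite[Sec.~III]{MJTW}, with $M$ transmit and $N$ receive antennas, energy $E$ per transmitter and no path-loss. The Swerling~I reflection coefficients are independent standard complex Gaussian variables, and the noise is white with unit level. We add the idealization of range gating: all delays lie on a finite grid, and the transmitted waveforms, shifted by the grid delays, form an orthonormal system.

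The matched filter outputs $x_t$ are then sufficient and independent. The index $t$ runs over \textit{cells}, that is, triples of a transmitter, a receiver and a delay. A target position occupies one cell for each antenna pair, and we identify it with this set $\theta$ of $MN$ cells. The output $x_t$ is complex Gaussian with variance $\rho=1+E$ if $t\in\theta$, and with variance 1 otherwise. Hence
\begin{equation}
\log\frac{f_\theta(X)}{f_0(X)}=\sum_{t\in\theta}Y_t,\qquad Y_t=\Big(1-\frac1\rho\Big)|x_t|^2-\log\rho .
\label{eq:radar}
\end{equation}
The antenna geometry determines which sets $\theta$ occur and how they overlap. We allow any family of distinct sets.

\subsection{Trading Target Detection for Localization}
The following theorem covers a wider class of two-regime models.

\begin{theorem}\label{th:radar}
Let $\Theta$ be a family of distinct subsets of $\{1,\ldots,n\}$, all of the same size. Given $\theta$, let the $x_t$ be independent, with pdf $h$ for $t\in\theta$ and pdf $f$ otherwise. Assume that $f$ and $h$ have the same support, and that $\log(h/f)$ has a log-concave pdf under $f$. Then \eqref{eq:gauss} can be achieved for the list $\Theta$, every ML scheme and every $K\ge1$. In the radar model \eqref{eq:radar}, the same is true for the list $\Theta\cup\{0\}$.
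\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

To apply the theorem, start from the GLRT with threshold at least 1. Let $\alpha$ be its false alarm probability. Let $\bar p$ be the probability that it misses or misplaces the target, and let $\bar J$ be its mean squared position error, with misses counted as zero error. For every $K\in[1,1/\bar p)$, there is then a test with
\begin{equation}
\text{false alarm}\le\frac\alpha K,\qquad\text{miss}\le K\bar p,\qquad\text{conditional MSE}\le\frac{\bar J}{K(1-K\bar p)} .
\end{equation}
The optimum single-step test with these two constraints does at least as well. Within the range-gated model, this holds for all antenna numbers, geometries, priors and SNR values.

\section{Conclusion}
For schemes that report ML values of a finite parameter, detection power can be converted into estimation accuracy at a guaranteed rate. The rate is exactly one in Gaussian noise, at least one in range-gated MIMO radar, and given by a single-letter formula in memoryless models with finite alphabets and positive probabilities.

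Several questions remain. Theorem\,\ref{th:dmc} does not say whether the supremum $\kappa(W)$ is attained. Its converse concerns the entrywise guarantee \eqref{eq:exch}, so a larger rate may be possible if only average errors under a uniform prior matter. It would also be useful to treat equivalence classes of parameters, and fluctuating targets with correlated waveforms.

\section{Appendix}

{\em Proof of Theorem\,\ref{th:gauss}:} Whiten the noise and use the Euclidean norm. Then
\[
\ell_j(X)=\langle S_j-S_\theta,X-S_\theta\rangle-c_j^2/2,\qquad c_j=\|S_j-S_\theta\|,
\]
so condition (i) of Lemma\,\ref{lem:near} holds. For (ii), take the line through $X$ parallel to $S_j-S_\theta$, parametrized by $\ell_j$. It depends only on the component of $X$ orthogonal to that direction, and is therefore independent of $V=\ell_j(X)$. The variable $V$ is Gaussian with mean $-c_j^2/2$ and variance $c_j^2$. Its pdf is proportional to $e^{-u/2}e^{-u^2/(2c_j^2)}$, which gives (iii). Lemmas\,\ref{lem:near} and \ref{lem:red}(a) prove \eqref{eq:gauss}.

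For the form of the test, we may assume that $\delta_\theta$ is not almost surely zero, so that all $e_{j\theta}>0$. Minimize $p'_\theta$ subject to $e'_{j\theta}\le e_{j\theta}/K$. Since $q_\theta=0$ is strictly feasible, there are Lagrange multipliers $w_{j\theta}\ge0$, and an optimum $q_\theta$ minimizes $\Exp[\delta_\theta q_\theta(\sum_jw_{j\theta}L_j-1)]$. The function $\sum_jw_{j\theta}L_j-1$ is real analytic and not identically zero, so its zeros have probability zero. This gives the stated rule.

For the converse, take the signal set $\{-a,a\}^n$ in unit white noise. Choose $a$ so that $nQ(a)=\eta$, where $Q$ is the Gaussian tail function, and let $n\to\infty$. The ML error probability tends to $1-e^{-\eta}$.

Fix $\theta$, and let $L_{(t)}$ be the likelihood ratio of the signal obtained by reversing coordinate $t$. These $n$ variables are i.i.d., and for $u>0$,
\[
n\Pro(L_{(t)}>u)=nQ\Big(a+\frac{\log u}{2a}\Big)\longrightarrow\frac{\eta}{\sqrt u}.
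\]
Hence $\max_tL_{(t)}$ converges in law to $\eta^2/\Gamma^2$, where $\Gamma$ is exponential with mean 1.

Consider any scheme, with average failure probability $\bar p\le b$ and probability $\bar e$ of a wrong report. For every $\lambda>0$, by symmetry,
\[
\bar p+\lambda\bar e=\frac1{|\Theta|}\sum_\theta\Exp_\theta\Big[1-\delta_\theta+\lambda\delta_\theta\sum_{j\ne\theta}L_j\Big]\ge\Exp\big[\min(1,\lambda\max_tL_{(t)})\big].
\]
Put $g=-\log(1-b)$ and $\lambda=g^2/\eta^2$. The right side tends to $b+g^2\int_g^\infty u^{-2}e^{-u}du$. Subtracting $b$ and dividing by $\lambda$ gives \eqref{eq:sharp}. \IEEEQED

{\em Proof of Theorem\,\ref{th:dmc}:} Write $\nu=(1-u)\one_a+u\nu'$, where $\nu'$ is a pmf on the regimes other than $a$. The quotient $G_a(s,\nu)/u$ extends continuously to the compact set of all $(s,u,\nu')$ with $s,u\in[0,1]$. When $u=0$ or $s=1$, it equals $\sum_b\nu'_bD(W_b\|W_a)>0$, where $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence. Also, $G_a(s_{ab},\one_b)=0$ and $s_{ab}+s_{ba}=1$. It follows that $s_*$ exists and lies in $[\frac12,1)$. By compactness, for each $s\in(s_*,1)$ there is $c_0>0$ with
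\begin{equation}
G_a(s,\nu)\ge c_0(1-\nu_a)\qquad\text{for all }a,\nu.
\label{eq:Gpos}
\end{equation}

\textit{Direct part.} Fix $s\in(s_*,1)$. By Lemma\,\ref{lem:red}(b), it suffices to prove \eqref{eq:keyB} with $B_0$ depending only on $W$ and $s$. The positive constants $c_1,c_2,\ldots$ below depend only on $W$ and $s$. Let $\omega=\min_{a,x}W_a(x)$. Altering one sample multiplies each $L_j$ by a factor in $[\omega^2,\omega^{-2}]$.

We first separate the competitors by their distance from $\theta$. Discard those with $\mu_j=0$. Let class $k\ge0$ consist of the words whose Hamming distance from $\theta$ lies in $[2^k,2^{k+1})$. For an integer $g\ge1$, to be chosen later, put
\[
U_k=\sum_{j\text{ in class }k}\mu_jL_j,\qquad Z_k=U_k+U_{k-g}+U_{k-2g}+\cdots .
\]
Fix a nonempty class $k$. Let $U^t$ be the part of $U_k$ due to words with $j_t\ne\theta_t$, and let $T^t$ be the corresponding part of $Z_k-U_k$. Then
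\begin{equation}
2^kU_k\le\sum_tU^t\le2^{k+1}U_k,\qquad\sum_tT^t\le2^{k-g+1}Z_k .
\label{eq:counts}
\end{equation}
Define
\[
F^t=Z_k^{s-1}\sum_{j\text{ in class }k}\mu_jL_j\log\frac{W_{j_t}(x_t)}{W_{\theta_t}(x_t)} .
\]
Since all $\log L_j\le0$ on the safe set $A$,
\begin{equation}
\sum_tF^t\le0\quad\text{on }A.
\label{eq:neg}
\end{equation}

We now bound each $F^t$ from below on average. Freeze all samples except $x_t$, and call the resulting set of points a \textit{line}. Write $\Exp_t$ for expectation over $x_t\sim W_a$, where $a=\theta_t$, and put $\bar Z=\Exp_tZ_k$. Group the words by their $t$th letter. For $b\ne a$, let $\nu_b$ be the fraction of $\bar Z$ due to words of class $k$ with $j_t=b$. Let $\tau_b$ be the corresponding fraction for the lower classes. Put $u=\sum_{b\ne a}\nu_b$, $\tau=\sum_{b\ne a}\tau_b$ and $\nu_a=1-u$. On the line,
\[
Z_k=\bar Z\,\frac{\widetilde W(x_t)}{W_a(x_t)},\qquad\widetilde W=W_\nu+\sum_{b\ne a}\tau_b(W_b-W_a).
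\]
Thus $\Exp_tF^t$ equals $\bar Z^s$ times the expression \eqref{eq:G}, with $\widetilde W$ in place of $W_\nu$. Both are mixtures of the $W_b$, so both are at least $\omega$, and they differ by at most $\tau$. By \eqref{eq:Gpos},
\[
\Exp_tF^t\ge\bar Z^s(c_0u-c_1u\tau).
\]
At every point of the line, $Z_k$, $U^t$ and $T^t$ are within a factor $\omega^{-1}$ of $\bar Z$, $\bar Zu$ and $\bar Z\tau$, respectively. Using also $U^t\le U_k$, we obtain
\begin{equation}
\Exp_tF^t\ge\Exp_t\big[c_2Z_k^{s-1}U^t-c_3Z_k^{s-2}U_kT^t\big].
\label{eq:line}
\end{equation}

We use \eqref{eq:line} on the lines contained in $A$. Lines disjoint from $A$ contribute nothing to $\Exp[\one_AF^t]$. A line that meets both $A$ and $A^c$ contains a point of
\[
A'_k=A^c\cap\{Z_k\le\omega^{-2}\},
\]
and this point has conditional probability at least $\omega$. Everywhere on such a line, $|F^t|$ and $Z_k^{s-1}U^t$ are at most $c_4\bar Z^su\le c_5\Exp_t[\one_{A'_k}Z_k^{s-1}U^t]$. The three cases together give
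\[
\Exp[\one_AF^t]\ge c_2\Exp[\one_AZ_k^{s-1}U^t]-c_3\Exp[\one_AZ_k^{s-2}U_kT^t]-c_6\Exp[\one_{A'_k}Z_k^{s-1}U^t].
\]
Sum over $t$, use \eqref{eq:counts} and \eqref{eq:neg}, and divide by $2^k$:
\[
(c_2-2^{1-g}c_3)\,\Exp[\one_AZ_k^{s-1}U_k]\le2c_6\,\Exp[\one_{A'_k}Z_k^{s-1}U_k].
\]
The constants do not depend on $g$, so we can choose $g$ with $2^{1-g}c_3\le c_2/2$.

Finally, sum over the nonempty classes. On the left, $\sum_kZ_k^{s-1}U_k\ge Z^s$, because $Z_k\le Z$ and $s<1$. On the right, within each residue class of $k$ modulo $g$, the $Z_k$ increase with increments $U_k$. Hence
\[
\sum_{k:\,Z_k\le\omega^{-2}}Z_k^{s-1}U_k\le g\int_0^{\omega^{-2}}z^{s-1}dz=\frac{g\,\omega^{-2s}}{s}.
\]
This proves \eqref{eq:keyB} with $B_0=4c_6g\,\omega^{-2s}/(c_2s)$. Letting $s\downarrow s_*$ gives $\kappa(W)\ge(1-s_*)/s_*$.

\textit{Converse.} Suppose that all models over $W$ satisfy \eqref{eq:exch} with the same $\kappa$ and $B$. Put $\sigma=1/(1+\kappa)$ and $s=s_*$. We must show that $\sigma\ge s$. We use a random set of competitors and a standard second-moment covering argument; compare \cite{Merhav,SBM}.

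Choose $a$ and $\nu$ with $\nu_a<1$ and $G_a(s,\nu)\le0$. The ratio $L_\nu=W_\nu/W_a$ is not constant, since otherwise $G_a(s,\nu)$ would be positive. Define
\begin{gather*}
\Lambda(r)=\log\sum_xW_a(x)L_\nu(x)^r,\qquad Q_r=W_aL_\nu^re^{-\Lambda(r)},\qquad\nu(b|x)=\frac{\nu_bW_b(x)}{W_\nu(x)},\\
D(r)=D(Q_r\|W_a)=r\Lambda'(r)-\Lambda(r),\qquad I(r)=\sum_xQ_r(x)D(\nu(\cdot|x)\|\nu).
\end{gather*}
Then $\Lambda''>0$. Since $\log(W_b/W_a)=\log(\nu(b|x)/\nu_b)+\log L_\nu$ for $\nu_b>0$, we have $e^{-\Lambda(s)}G_a(s,\nu)=I(s)+\Lambda'(s)$. Consequently
\[
R:=-\Lambda'(s)\ge I(s)\ge0 .
\]

Let $\theta=(a,\ldots,a)$ have length $n$. Draw $M_n=\lfloor e^{nR}\rfloor$ independent words with i.i.d.\ letters of law $\nu$. Discard those equal to $\theta$, and give each remaining draw the weight $e^{nR}/M_n\ge1$. Merge repeated words by adding their weights. This defines a model and a sum $Z$.

All weights are at least 1, so $\delta_\theta=\one_{\{Z\le1\}}$, with all other $\delta_j=0$, is an ML scheme. It satisfies $p_\theta+\sum_j\mu_je_{j\theta}=\Exp\min(1,Z)$. For $\lambda\ge1$, apply \eqref{eq:exch} with $K=\lambda^\sigma$:
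\[
\Exp\min(1,\lambda Z)\le p'_\theta+\lambda\sum_j\mu_je'_{j\theta}\le B\lambda^\sigma\,\Exp\min(1,Z)\le B\lambda^\sigma\,\Exp Z^s .
\]
If no word remains, the outer inequality is trivial. Let $\bar\Exp$ include the average over the words. For fixed data, the average of $Z$ is at most $e^{nR}\prod_tL_\nu(x_t)$. Jensen's inequality therefore gives
\begin{equation}
\bar\Exp\min(1,\lambda Z)\le B\lambda^\sigma e^{n(sR+\Lambda(s))}=B\lambda^\sigma e^{-nD(s)} .
\label{eq:up}
\end{equation}

For a lower bound, take $r=s-h$ with $h>0$ small, and put
\[
\tilde\nu(\cdot|x)=(1-ch)\,\nu(\cdot|x)+ch\,\nu,\qquad\tilde I=\sum_xQ_r(x)D(\tilde\nu(\cdot|x)\|\nu).
\]
By convexity, $\tilde I\le(1-ch)I(r)$. If $\nu$ is not a point mass, then $I(s)>0$, because the $W_b$ are distinct. Since $I$ is smooth, we can then fix $c>0$ so that $\tilde I<I(s)\le R$ for all small $h$. If $\nu$ is a point mass, then $\tilde\nu=\nu$ and we take $c=0$. In both cases,
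\begin{align*}
\tilde m&:=\sum_{x,b}Q_r(x)\tilde\nu(b|x)\log\frac{\nu_bW_b(x)}{\tilde\nu(b|x)W_a(x)}\\
&=\Lambda'(r)-\sum_xQ_r(x)D(\tilde\nu(\cdot|x)\|\nu(\cdot|x))=\Lambda'(r)-O(h^2).
\end{align*}

Choose a sequence of empirical distributions tending to $Q_r$. The data have the $n$th of these with probability $e^{-nD(r)+o(n)}$. Fix such data $X$ and a small $\eta>0$. For a word $j$ with letters in the support of $\nu$, put $w_j=\prod_t\tilde\nu(j_t|x_t)/\nu_{j_t}$. Call $j$ \textit{good} if
\[
j\ne\theta,\qquad w_j\le e^{n(\tilde I+\eta)},\qquad L_j(X)\ge e^{n(\tilde m-\eta)}w_j .
\]
Under $\prod_t\tilde\nu(\cdot|x_t)$, a word is good with probability tending to 1. This follows from Chebyshev's inequality and from $\max_x\tilde\nu(a|x)<1$.

Let $H$ be the average of $w_j\one_{\{j\text{ good}\}}$ over the $M_n$ draws. Its mean is the probability just considered, so it tends to 1. If $\nu$ is a point mass, its variance is zero. Otherwise its variance is at most $2e^{n(\tilde I+\eta-R)}$, which tends to 0 for small $\eta$. Thus $H\ge\frac12$ with probability tending to 1. Moreover, $Z\ge e^{n(R+\tilde m-\eta)}H$.

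Take $\lambda=2e^{-n(R+\tilde m-\eta)}$. This exceeds 1, because $R+\tilde m\le\Lambda'(r)-\Lambda'(s)<0$. We obtain $\bar\Exp\min(1,\lambda Z)\ge e^{-nD(r)+o(n)}$. Compare this with \eqref{eq:up}, let $n\to\infty$ and then let $\eta\to0$:
\[
D(s)-D(r)\le\sigma\big(\Lambda'(s)-\Lambda'(r)\big)+O(h^2).
\]
Divide by $h$ and let $h\to0$. Since $D'(s)=s\Lambda''(s)$ and $\Lambda''(s)>0$, we conclude that $s\le\sigma$. \IEEEQED

{\em Proof of Theorem\,\ref{th:cont}:} Let $K=b/(12\epsilon)\ge1$, and let $m_0$ be the denominator in \eqref{eq:D}. For $u\in\Theta$, define
\begin{gather*}
V_u=\{X:f_u(X)>f_\theta(X)\text{ whenever }d(\theta,u)>r\},\\
Z_u=\int_{d(\theta,u)>r}\frac{f_\theta}{f_u}\,\pi(d\theta),\qquad e_u=\Exp_u[Z_u\one_{V_u}].
\end{gather*}
By \eqref{eq:out}, $\Pro_u(V_u^c)\le\epsilon$, and $S_\theta\ne S_u$ whenever $d(\theta,u)>r$. Put $A_u=V_u\cap\{K^2\epsilon Z_u<e_u\}$ if $e_u>0$, and $A_u=V_u$ otherwise.

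By Fubini's theorem, the proofs of Lemma\,\ref{lem:near} and of \eqref{eq:sqrt} remain valid with an integral in place of the sum over competitors. If $e_u>0$, apply them with $\delta=\one_{V_u}$ and $Z=\epsilon Z_u/e_u$. Then $\Phi(1)\le2\epsilon$, and \eqref{eq:sqrt} at $\lambda=K^2$ gives
\begin{equation}
\Pro_u(A_u^c)\le2K\epsilon,\qquad\Exp_u[Z_u\one_{A_u}]\le e_u/K .
\label{eq:Au}
\end{equation}
These bounds are immediate if $e_u=0$. Our test reports $\hat\theta$ when $m\{u:X\in A_u\}\ge m_0/2$.

We first bound the withholding probability. Let $N_\theta=\{u:\|S_u-S_\theta\|\le r_0\}$ and $z=\sqrt{2\log(1/\epsilon)}$. For $u\in N_\theta$, we have $\log(f_\theta/f_u)\le r_0z+r_0^2/2\le1$ outside an event of $\Pro_\theta$-probability at most $Q(z)\le\epsilon/2$. Hence
\[
\Pro_\theta(A_u^c)\le e\,\Pro_u(A_u^c)+\epsilon/2\le6K\epsilon .
\]
If the estimate is withheld, then $X\notin A_u$ for a set of $u$ carrying at least half of $m(N_\theta)$. By Markov's inequality, this has probability at most $12K\epsilon=b$.

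We now bound the outliers. If $X\in V_u$, then $d(u,\hat\theta)\le r$. So $m\{u:X\in V_u\}\le Dm_0$. If, in addition, $d(u,\theta)>r$, then the event in \eqref{eq:out} occurs. Therefore
\[
\int e_u\,m(du)=\int\Exp_\theta\big[m\{u:d(u,\theta)>r,\ X\in V_u\}\big]\,\pi(d\theta)\le\epsilon Dm_0 .
\]
Suppose that $\hat\theta$ is reported and $d(\hat\theta,\theta)>2r$. Then the set $\{u:X\in A_u\}$ has measure at least $m_0/2$, and all its points satisfy $d(u,\theta)>r$. By Markov's inequality and \eqref{eq:Au}, this event has $\Pro_1$-probability at most
\[
\frac2{m_0}\int\Exp_u[Z_u\one_{A_u}]\,m(du)\le\frac{2D\epsilon}{K}=\frac{24D\epsilon^2}{b},
\]
as claimed. \IEEEQED

{\em Proof of Theorem\,\ref{th:radar}:} The vector with coordinates $Y_t=\log(h(x_t)/f(x_t))$ is sufficient. Replacing $\delta_\theta$ by its conditional expectation given $Y$ preserves \eqref{eq:ML}, as well as the effect of any second step based on $Y$. We may therefore take $Y$ as the observation. We verify the conditions of Lemma\,\ref{lem:near} for the norm $\|y\|=\sum_t|y_t|$.

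We have
\[
\ell_j=\sum_{t\in j\setminus\theta}Y_t-\sum_{t\in\theta\setminus j}Y_t,
\]
where $\Hyp_0$ corresponds to $j=\emptyset$. So (i) holds with $c_j=1$.

Let $\psi$ be the pdf of $Y_t$ under $f$. Under $h$, its pdf is $e^y\psi(y)$. Thus, under $\Pro$, the signed terms $\xi_t=\pm Y_t$ of $\ell_j$ are independent and have log-concave pdfs. We use two known results.
\begin{itemize}
\item Efron \cite{Efron}: for independent variables with log-concave pdfs, and any bounded coordinatewise nondecreasing $\phi$, the function $v\mapsto\Exp[\phi(\xi)\,|\sum_t\xi_t=v]$ is nondecreasing.
\item Kamae and Krengel \cite{KK}: a stochastically nondecreasing family of laws on a Euclidean space with the coordinatewise order is the family of marginals of a process with nondecreasing paths.
\end{itemize}
They give a coordinatewise nondecreasing process $\xi(v)$ whose marginal at $v$ is the law of $\xi$ given $\sum_t\xi_t=v$. We take it first for rational $v$ in the interior of the support of $\ell_j$. For $v'<v$, almost surely
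\[
\|\xi(v)-\xi(v')\|=\sum_t\big(\xi_t(v)-\xi_t(v')\big)=v-v' .
\]
The process therefore extends continuously to all $v$ in that interval. The extension has the correct marginals, because each conditional law lies stochastically between those at rational points on either side. Restore the signs, and draw the other coordinates of $Y$ independently, keeping them constant in $v$. This gives the curve required in (ii).

For (iii), first let $j\in\Theta$. Multiply the joint pdf of $Y$ by $e^{\ell_j/2}$. Every coordinate appearing in $\ell_j$ then has a pdf proportional to $e^{y/2}\psi(y)$. The sets $j\setminus\theta$ and $\theta\setminus j$ have equal size. Hence $\ell_j$ has pdf $e^{-u/2}g(u)$, where $g$ is proportional to the pdf of the difference of two i.i.d.\ log-concave variables. Such a $g$ is even and log-concave, so (iii) holds.

It remains to check (iii) for $j=0$ in the radar model. Let $k=MN$ and $T=\sum_{t\in\theta}|x_t|^2$, so that $V=k\log\rho-(1-1/\rho)T$. The variable $T$ is gamma distributed with shape $k$. Its scale is 1 under $\Pro_0$ and $\rho$ under $\Pro$; call the two pdfs $\varphi_0$ and $\varphi_1$. For $v\le0$, the event $\{V\le v\}$ equals $\{T\ge\tau\}$, where
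\[
\tau\ge\frac{k\rho\log\rho}{\rho-1},\qquad\varphi_0(\tau)=e^v\varphi_1(\tau).
\]
Condition (iii) thus reads $\Pro_0(T\ge\tau)/\varphi_0(\tau)\le\Pro(T<\tau)/\varphi_1(\tau)$. Substituting $T=\tau e^r$ on the left and $T=\tau e^{-r}$ on the right, it becomes
\[
\int_0^\infty e^{\,kr-\tau(e^r-1)}dr\le\int_0^\infty e^{-kr+\tau(1-e^{-r})/\rho}\,dr .
\]
The integrands are ordered pointwise. Indeed,
\[
(e^r-1)+\frac{1-e^{-r}}{\rho}=\Big(1+\frac1\rho\Big)\sinh r+\Big(1-\frac1\rho\Big)(\cosh r-1)\ge\Big(1+\frac1\rho\Big)r,
\]
and $\tau(1+1/\rho)\ge k(\rho+1)\log\rho/(\rho-1)\ge2k$. Lemmas\,\ref{lem:near} and \ref{lem:red}(a) complete the proof. \IEEEQED

\end{document}
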